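\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\def\cA{{\mathcal A}}\def\cQ{{\mathcal Q}}\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}\def\cG{{\mathcal G}}\def\cX{{\mathcal X}}
\def\bN{{\mathbb N}}\def\bE{{\mathbb E}}
\def\ii{{\rm i}}\def\ee{{\rm e}}\def\eps{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{Skipping the Quadratic Block in a Three-Block ADMM:\\ Penalty Thresholds for Periodic and Random Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified $3$-block ADMM for convex composite quadratic programming replaces one subproblem by a single application of the quadratic operator $\cQ$. We ask how large the scaled penalty $s=\sigma\lambda_{\max}(\cQ)$ can be if this application is also skipped, and is made only once per $m$ iterations on average. We consider solvable problems with a surjective constraint map and a Slater point, and fix the relaxation factor $\rho\in(0,2)$. For equally spaced updates, the worst-case threshold for convergence is $(\pi^3/2+o(1))(2-\rho)/(\rho m)^2$ as $m\to\infty$. The matching example is a $2\times2$ semidefinite least squares problem. For large $m$, no periodic update pattern of any length improves the order $m^{-2}$: each one cycles on some problem with a polyhedral nonsmooth term. With independent random updates, in contrast, the threshold for mean-square convergence is $(1+o(1))/(\rho m)$.
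\end{abstract}

\section{Introduction}

The dual of a convex quadratic semidefinite programming (CQSDP) problem has three blocks of variables, and the direct extension of the alternating direction method of multipliers (ADMM) to three blocks can diverge \cite{chyy}. The modified ADMM of Chang, Liu and Li \cite{cll} does not minimize over the block $w$ that carries the quadratic operator $\cQ$. It copies the current multiplier into $w$. Chang, Chen and Liu \cite{ccl} identified this method with the splitting of Davis and Yin \cite{dy}, added a relaxation factor $\rho$, and extended it to convex composite quadratic programming. With $\sigma$ the penalty parameter and
$$s:=\sigma\lambda_{\max}(\cQ),$$
they proved convergence for $s<\min\{2,2(2-\rho)\}$. Later results \cite{at,dp} show that $s<2(2-\rho)$ is enough.

After this modification, the quadratic block still costs one application of $\cQ$ per iteration. For a dense operator on $n\times n$ matrices this takes order $n^4$ operations, against order $n^3$ for the projection onto the semidefinite cone. One would therefore like to skip further, by copying the multiplier once per $m$ iterations and reusing $\cQ w$ in between. Without constraints and without a nonsmooth term, this is gradient descent with step $\rho m\sigma$, and it converges for $s<2/(\rho m)$.

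Earlier work on stale information does not tell us whether the order $1/m$ survives in general. Gradient descent on quadratics tolerates steps inversely proportional to the delay \cite{ass}. For a primal-dual method with strongly convex terms, Latafat and Patrinos \cite{lp} give a sufficient condition that involves the square of the delay. Randomly updated stored gradients go back at least to \cite{sag}, and experiments in \cite{finito} indicate that such methods need much smaller steps under a fixed order. Gradient sliding \cite{lan} saves gradient evaluations by a different iteration, to which our lower bounds do not apply.

In this paper we prove three results, under the assumptions of \cite{ccl} (Assumption \ref{as} below).
\begin{itemize}
\item[(i)] If $w$ is updated at every $m$-th iteration, the worst-case threshold for $s$ is
\begin{equation}\label{sharp}
\frac{\pi^3}{2}\,\frac{2-\rho}{(\rho m)^2}\Big(1+O\Big(\frac1{\rho m}\Big)\Big),\qquad \rho m\to\infty,
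\end{equation}
both for CQSDP and for the composite model.
\item[(ii)] For fixed $\rho$ and large $m$, every periodic schedule with mean gap $m$ cycles on some composite problem once $s\ge C_1/m^2$. The problem depends on the schedule, but $C_1$ depends only on $\rho$.
\item[(iii)] If updates occur independently with probability $1/m$, the threshold for mean-square convergence is $(1+O(1/m))/(\rho m)$ for fixed $\rho$.
\end{itemize}
Thus, for small $s$, convergence on all problems requires a periodic method to apply $\cQ$ in a fraction at least of order $\sqrt s$ of its iterations, while a fraction of order $s$ suffices for the random method. For example, with $\rho=1$ and $m=100$, equal spacing can cycle for every $s\ge0.00156$, whereas random updates converge for every $s\le0.01$. We know of no earlier sharp threshold, or lower bound covering all periodic schedules, for a splitting method with a reused gradient.

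The instability in (i) is a resonance of the kind known from multiple time stepping in molecular dynamics \cite{bs}. In (ii) we build a cycle from Gram matrices and convex interpolation, an idea taken from performance estimation \cite{thg,gdt}.

Section \ref{s2} states the algorithm and its splitting form. Sections \ref{s3}, \ref{s4} and \ref{s5} prove (i), (ii) and (iii), and can be read independently. Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

\subsection{The Problem}
Let $\cX$ be a Euclidean space, $f:\cX\to(-\infty,\infty]$ a closed proper convex function, $\cQ$ a self-adjoint positive semidefinite operator and $\cA$ a linear map. We consider
\begin{equation}\label{P}
\min_x\big\{f(x)+\tfrac12\langle x,\cQ x\rangle+\langle c,x\rangle\ \big|\ \cA x=b\big\}
\end{equation}
and its dual
$$\min_{w,y,z}\big\{\tfrac12\langle w,\cQ w\rangle-\langle b,y\rangle+f^*(-z)\ \big|\ \cA^*y+z-\cQ w=c\big\}.$$
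CQSDP is the case where $f$ is the indicator function of the positive semidefinite cone.

\begin{asmp}\label{as}
The map $\cA$ is surjective, some feasible point lies in the relative interior of ${\rm dom}\,f$, and \eqref{P} has a solution.
\end{asmp}
Under this assumption there is a KKT point, that is, a solution of
\begin{equation}\label{kkt}
\cA\bar x=b,\qquad \cA^*\bar y+\bar z-\cQ\bar x=c,\qquad -\bar z\in\partial f(\bar x).
\end{equation}

\subsection{A Modified ADMM with Skipped Updates}
A \emph{schedule} is an infinite set $\cR\subseteq\bN=\{0,1,\dots\}$ containing $0$. For $\cR=\bN$ the following method is \cite[Algorithm 2]{ccl}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1.} Let $\sigma>0$ and $\rho\in(0,2)$. Choose $x^0$ and $z^0$ with $-z^0\in{\rm dom}\,f^*$. For $k=0,1,\dots$,
\begin{description}
\item[Step 1.] Set $w^k:=x^k$ if $k\in\cR$, and $w^k:=w^{k-1}$ otherwise.
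\item[Step 2.] Find $y^{k+1}$ such that $r^k:=-\sigma(\cA^*y^{k+1}+z^k-\cQ w^k-c)$ satisfies $\cA(x^k-r^k)=b$.
\item[Step 3.] Compute $z^{k+1}:=\argmin_z\{f^*(-z)+\langle z,x^k\rangle+\frac1{2\sigma}\|\sigma(z-z^k)-\rho r^k\|^2\}$.
\item[Step 4.] Set $x^{k+1}:=x^k+\sigma(z^{k+1}-z^k)-\rho r^k$.
\end{description}}}
\medskip

We say that a run \emph{converges} if $(x^k,y^k,z^k)$ tends to a KKT point.

\subsection{The Splitting Form}
Let $P$ be the orthogonal projector onto $\ker\cA$. Put $P^\perp=I-P$, $S=\sigma\cQ$ and $\|x\|_S^2=\langle x,Sx\rangle$. Fix a KKT point and define
$$\xi^k=x^k-\bar x,\quad a^k=-\sigma(z^k-\bar z),\quad u^k=\xi^k+a^k,\quad g^k=S(w^k-\bar x),\quad e^k=x^k-w^k.$$
Steps 2 and 4, together with the two equations in \eqref{kkt}, give
\begin{equation}\label{rec}
u^{k+1}=u^k-\rho r^k,\qquad r^k=P(a^k+g^k)+P^\perp\xi^k .
\end{equation}
Step 3 says that $-z^{k+1}\in\partial f(x^{k+1})$. This inclusion determines $(x^{k+1},z^{k+1})$ from $u^{k+1}$, so any sequences satisfying \eqref{rec} and $-z^k\in\partial f(x^k)$ for all $k$ form a run. By monotonicity of $\partial f$,
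\begin{equation}\label{mono}
\langle\xi^k,a^k\rangle\ge0,\qquad\langle\xi^k-\xi^l,a^k-a^l\rangle\ge0\qquad(k,l\ge1).
\end{equation}
In particular, $\|\xi^k\|^2+\|a^k\|^2\le\|u^k\|^2$ and $\|\xi^k-\xi^l\|\le\|u^k-u^l\|$.

The following estimates adapt the usual ones for Davis--Yin splitting \cite{dy,at}. By \eqref{rec}, $\xi^k-r^k$ is orthogonal to $r^k-a^k-g^k$. Expanding this relation gives
\begin{equation}\label{en}
\|u^{k+1}\|^2=\|u^k\|^2-\rho(2-\rho)\|r^k\|^2-2\rho\langle\xi^k,a^k\rangle-2\rho\langle g^k,\xi^k-r^k\rangle .
\end{equation}
This is an algebraic identity in $(\xi^k,a^k,g^k)$. Applying it to $(\xi^k-\xi^l,a^k-a^l,0)$ and using the triangle inequality, we get
\begin{equation}\label{ne}
\|u^{k+1}-u^{l+1}\|\le\|u^k-u^l\|+\rho\|g^k-g^l\|\qquad(k,l\ge1).
\end{equation}

\begin{lem}\label{fejer}
Suppose that Assumption \ref{as} holds, $s<2(2-\rho)$ and $\sum_k\|e^k\|_S^2<\infty$. Then the run converges, and $\sup_{k\ge1}\|u^k\|^2\le\|u^1\|^2+C\sum_k\|e^k\|^2_S$ with $C=C(s,\rho)$.
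\end{lem}
\begin{proof}
We have $-\langle g^k,\xi^k-r^k\rangle=-\|w^k-\bar x\|_S^2-\langle g^k,e^k-r^k\rangle\le\frac14\|e^k-r^k\|_S^2$. By \eqref{en} and Young's inequality,
$$\|u^{k+1}\|^2\le\|u^k\|^2-C^{-1}\|r^k\|^2+C\|e^k\|_S^2\qquad(k\ge1).$$
This gives the stated bound, the limit $r^k\to0$, and the convergence of $\|u^k\|$ for every choice of KKT point. Since also $\cQ e^k\to0$, each cluster point of the bounded sequence $(x^k,y^{k+1},z^k)$ satisfies \eqref{kkt}. Taking one of them as the reference point gives $u^k\to0$. The convergence of $y^k$ follows because $\cA^*$ is injective.
\end{proof}

\section{Equally Spaced Updates}\label{s3}
In this section $\cR=m\bN$ and $h:=\rho m$.

\subsection{A Cycling CQSDP Problem}
\begin{thm}\label{cycle}
Let $h\ge2\pi$, $t=\tan\big(\frac12\arcsin\frac{2\pi}h\big)$ and $\sigma>0$. Suppose that
\begin{equation}\label{upper}
s\ge t\sinh\big(\tfrac12(2-\rho)ht^2\big).
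\end{equation}
Then Algorithm 1 has a nonconstant run of period $2m$ on a CQSDP problem with $2\times2$ matrices, one equality constraint and $\cQ=(s/\sigma)I$, which satisfies Assumption \ref{as}.
\end{thm}
\begin{proof}
Identify ${\rm diag}(x_1,x_2)$ with $x_1+\ii x_2$. For $\vartheta\in(0,\pi/4]$ let
$$\cA x=\langle\ii\ee^{\ii\vartheta},x\rangle,\quad\bar x=1,\quad\bar y=0,\quad\bar z=\ii,\quad b=\cA\bar x,\quad c=\bar z-\cQ\bar x .$$
Then \eqref{kkt} holds, and $1+\ee^{\ii\vartheta}$ is feasible and positive definite. For small diagonal $u$, the choice $\xi={\rm Re}\,u$, $a=\ii\,{\rm Im}\,u$ makes $x$ and $z$ positive semidefinite and orthogonal, so $-z\in\partial f(x)$. It therefore suffices to find a periodic solution of the resulting linear recursion \eqref{rec} and scale it down.

On diagonal matrices, $P$ projects onto the line through $\ee^{\ii\vartheta}$. For $0\le k<m$ we obtain
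$$u^{k+1}+v=\lambda(u^k+v),\qquad v=\ii s\xi^0\cot\vartheta,\qquad\lambda=1+\ii\rho\,\ee^{\ii\vartheta}\sin\vartheta .$$
Write $\lambda^m=\ee^{-\delta+\ii\psi}$ with $\psi=m\arg\lambda$. Then $u^m=-u^0$ if and only if
$$u^0=v\,\frac{1-\lambda^m}{1+\lambda^m}=v\,\frac{\sinh\delta-\ii\sin\psi}{\cosh\delta+\cos\psi}.$$
This is consistent with ${\rm Re}\,u^0=\xi^0\ne0$ exactly when
$$s=\Phi(\vartheta):=\tan\vartheta\,\frac{\cosh\delta+\cos\psi}{\sin\psi}.$$

Since $|\lambda|^2=1-\rho(2-\rho)\sin^2\vartheta$, we have $0<\delta\le\frac12(2-\rho)h\tan^2\vartheta$ and $\psi\ge m\,{\rm Im}\,\lambda=\frac h2\sin2\vartheta$. So $\psi$ first reaches $\pi$ at some $\vartheta_1$ with $\tan\vartheta_1\le t$. The function $\Phi$ is continuous on $(0,\vartheta_1)$ and tends to $\infty$ at $\vartheta_1$. On the same interval, $\cos\psi\cosh\delta$ passes from $1$ to a value below $-1$. Where it equals $-1$ we have $\Phi=\tan\vartheta\sinh\delta\le s$. Hence $\Phi$ takes the value $s$.
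\end{proof}

\subsection{A Matching Convergence Theorem}
The right side of \eqref{upper} equals $\frac{\pi^3(2-\rho)}{2h^2}(1+O(h^{-2}))$. The next theorem therefore completes the proof of \eqref{sharp}.

\begin{thm}\label{conv}
There is an absolute constant $C_0$ such that, under Assumption \ref{as}, every run of Algorithm 1 with $\cR=m\bN$ converges whenever
$$s<\frac{\pi^3(2-\rho)}{2h^2}\Big(1-\frac{C_0}h\Big).$$
\end{thm}

The proof compares the average over a period with a three-point rule, chosen so that the next lemma is tight at the resonant frequency $\omega=\pi$. Put
$$\alpha=\tfrac12-\tfrac1\pi,\quad\beta=\tfrac6{\pi^2}-\tfrac1\pi,\quad\alpha_0=1-\alpha,\quad\alpha_{\pm1}=\tfrac12(\alpha\pm\beta),\quad\kappa=\sqrt8/\pi^2 .$$
Numerically, $\alpha=0.18169\ldots$, $\beta=0.28961\ldots$ and $\kappa^2=0.08212\ldots$.

\begin{lem}\label{trig}
For all real $\omega$, $\big|\int_0^1\ee^{\ii\omega t}dt-\sum_{|j|\le1}\alpha_j\ee^{\ii j\omega}\big|\le\kappa|\omega|$.
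\end{lem}
\begin{proof}
We may assume $\omega>0$. The square of the left side is $R^2+J^2$, where
$$R=\alpha_0+\alpha\cos\omega-\frac{\sin\omega}\omega,\qquad J=\frac{1-\cos\omega}\omega-\beta\sin\omega .$$
If $\omega\le2\pi/3$, then $y=\omega^2\le4.39$, and the Taylor bounds for sine and cosine give
\begin{align*}
0\le R&\le\tfrac y6-\tfrac{y^2}{120}+\tfrac{y^3}{5040}-\alpha\big(\tfrac y2-\tfrac{y^2}{24}\big)\le0.077y,\\
0\le J/\omega&\le\tfrac12-\tfrac y{24}+\tfrac{y^2}{720}-\beta\big(1-\tfrac y6+\tfrac{y^2}{120}-\tfrac{y^3}{5040}\big)\le0.2104+0.0067y-0.0007y^2\le0.23 .
\end{align*}
Hence $R^2+J^2\le0.08\,\omega^2$.

The quantity $(\alpha_0+\alpha\cos\omega)^2+\beta^2\sin^2\omega$ increases with $\cos\omega$, so it is at most $1$. For $\omega\ge1.6\pi$ the left side is therefore at most $1+2/\omega<1.4<\kappa\omega$.

In the remaining range put $x=\omega-\pi$, $v=\pi/\omega\in[\frac58,\frac32]$ and $\chi=1-\cos x\le x^2/2$. Substitution gives
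\begin{gather*}
\kappa^2\omega^2-R^2-J^2=\tfrac4{\pi^4}(2+4v-v^2)x^2+\tfrac{24}{\pi^3}v(x-\sin x)-\chi B,\\
B=\tfrac{4\alpha}\pi+2\beta^2-(\beta^2-\alpha^2)\chi-\tfrac{2v^2}{\pi^2}-\tfrac2\pi(\beta-\alpha)v\sin x .
\end{gather*}
If $v\le1$, then $B\le0.4-0.2v^2$, and the first line is at least $(0.059v^2+0.164v-0.118)x^2\ge0$. If $v=1+t$ with $0\le t\le\frac12$, then $vx=-\pi t$, $x-\sin x\ge x^3/6$ and $B\le0.197-0.189t-0.2t^2$. The first line is then at least $(0.106-0.23t+0.059t^2)x^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
The hypothesis forces $h>C_0$ and $sh^2\le16(2-\rho)\le32$. Below, $C$ denotes absolute constants, and $K$ denotes constants that depend on the run but not on $N$. Sums over $n$ run from $3$ to $N$. Put
$$X_n=\xi^{nm},\quad\eps_n^2=\frac1m\sum_{i=0}^{m-1}\|r^{nm+i}\|^2,\quad\eta_n=\eps_{n-2}+\eps_{n-1}+\eps_n,\quad\Sigma=\sum_n\eps_n^2 .$$
For $(n-2)m\le k\le(n+1)m$, the sets $\{u^k\}$ and $\{\xi^k\}$ have diameter at most $h\eta_n$, and $\{g^k\}$ has diameter at most $sh\eta_n$. Also $\sum_n\eta_n^2\le9\Sigma+K$.

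\emph{Step 1: the energy balance.} Define
$$Y_n=\frac1m\sum_{i=0}^{m-1}(\xi^{nm+i}-r^{nm+i})-\sum_{|j|\le1}\alpha_jX_{n+j}.$$
Sum \eqref{en} over $3m\le k<(N+1)m$. Using $2\langle SX_n,X_{n+1}\rangle\ge-\|X_n\|_S^2-\|X_{n+1}\|_S^2$ and $\alpha_0-\alpha=2/\pi$, we get
$$\|u^{(N+1)m}\|^2+(2-\rho)h\Sigma\le K-2h\sum_n\Big(\langle SX_n,Y_n\rangle+\frac2\pi\|X_n\|_S^2\Big)-2h\alpha_1\langle SX_N,X_{N+1}\rangle .$$
Here $\langle SX_N,X_{N+1}\rangle\ge\langle S(X_N-X_{N+1}),X_{N+1}\rangle\ge-sh\eps_N\|u^{(N+1)m}\|$. So the last term is at most $\|u^{(N+1)m}\|^2+(sh^2)^2\eps_N^2$. Completing the squares in $X_n$ yields
\begin{equation}\label{bal}
(2-\rho)\Sigma\le K+\frac{\pi s}4\sum_n\|Y_n\|^2+32sh\Sigma .
\end{equation}

\emph{Step 2: passing from $\xi$ to $u$.} Define $\ell^k$ and the coefficients $\gamma_i$ by
$$\ell^k=\frac1m\sum_{i=0}^{m-1}u^{k+i}-\sum_{|j|\le1}\alpha_ju^{k+jm}=\sum_{|i|\le m}\gamma_iu^{k+i}.$$
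Then $\sum\gamma_i=0$ and $\sum|\gamma_i|\le3$, so $\|\ell^{nm}\|\le3h\eta_n$. By \eqref{ne}, $\|r^{k+1}\|\le\|r^k\|+\|g^{k+1}-g^k\|$. Hence $\|r^{(n+j)m}\|\le\eps_{n+j-1}+sh\eta_n\le C\eta_n$ for $|j|\le1$. By \eqref{rec}, $\xi^k=P(u^k+g^k)+(I-2P)r^k$. It follows that $\|Y_n-P\ell^{nm}\|\le C\eta_n$, and therefore
\begin{equation}\label{Yl}
\|Y_n\|^2\le\|\ell^{nm}\|^2+Ch\eta_n^2 .
\end{equation}

\emph{Step 3: averaging over shifts.} Since $\sum\gamma_i=0$,
$$\|\ell^k\|^2=-\tfrac12\sum_{i,j}\gamma_i\gamma_jD_{ij}(k),\qquad D_{ij}(k)=\|u^{k+i}-u^{k+j}\|^2 .$$
For $(n-1)m\le k<nm$, inequality \eqref{ne} gives $D_{ij}(k+1)-D_{ij}(k)\le2\rho sh^2\eta_n^2$. The increases of $D_{ij}$ over this period thus sum to at most $64h\eta_n^2$. The total variation of a nonnegative sequence is at most its first term plus twice the sum of its increases. So each $D_{ij}$, and hence $\|\ell^k\|^2$, has total variation at most $K+Ch\Sigma$ on $[2m,Nm]$. Consequently
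\begin{equation}\label{shift}
\sum_n\|\ell^{nm}\|^2\le\frac1m\sum_{k=2m+1}^{Nm}\|\ell^k\|^2+K+Ch\Sigma .
\end{equation}

\emph{Step 4: Parseval's identity.} Let $\hat\gamma(t)=\sum_j\gamma_j\ee^{\ii jt}$ for $0<|t|\le\pi$. Comparing a Riemann sum with the integral in Lemma \ref{trig} gives $|\hat\gamma(t)|\le\min\{3,(\kappa m+1)|t|\}$. As $|\ee^{\ii t}-1|^{-1}\le|t|^{-1}+1$, we have
$$\rho|\hat\gamma(t)|/|\ee^{\ii t}-1|\le\kappa h+8 .$$
The left side is the modulus of the symbol of the convolution that produces $\ell^k$ from $r^{k-m},\dots,r^{k+m-1}$. So the first term on the right of \eqref{shift} is at most $(\kappa h+8)^2\Sigma+K$. Combining \eqref{bal}--\eqref{shift} and using $\pi\kappa^2/4=2/\pi^3$, we obtain
$$(2-\rho)\Sigma\le K+\frac{2sh^2}{\pi^3}\Big(1+\frac Ch\Big)\Sigma .$$
Choose $C_0\ge\max\{C,3\}$. Then $\Sigma$ is bounded as $N\to\infty$, and $s<2(2-\rho)$. Since $\|e^k\|\le h\eps_n$ for $nm\le k<(n+1)m$, Lemma \ref{fejer} applies.
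\end{proof}

\begin{rem}
We have not computed $C_0$, but a weaker explicit bound holds for every $m$. Let $\bar X_n$ be the mean of $\xi^k-r^k$ over the $n$-th period. Then $-\langle SX_n,\bar X_n\rangle\le\frac s4\|\bar X_n-X_n\|^2\le\frac s{4m}\eps_n^2\sum_{j=0}^{m-1}(1+\rho j)^2$ by the Cauchy--Schwarz inequality. So \eqref{en} and Lemma \ref{fejer} give convergence when $s\sum_{j=0}^{m-1}(1+\rho j)^2<2m(2-\rho)$. For $m=1$ this is the range in \cite{at,dp}.
\end{rem}

\section{Arbitrary Periodic Updates}\label{s4}
The example in Theorem \ref{cycle} is tuned to one frequency, so one may hope to defeat it with a long irregular pattern. We now show that this cannot change the order of the threshold. A schedule is \emph{periodic} if $\cR=\cR_0+N\bN$ with $\cR_0\subseteq\{0,\dots,N-1\}$. Its \emph{mean gap} is $m=N/|\cR_0|$.

\begin{thm}\label{all}
For each $\rho\in(0,2)$ there are constants $C_1$ and $m_0$ with the following property. Let $\cR$ be periodic with mean gap $m\ge m_0$, let $\sigma>0$, and let $s\ge C_1/m^2$. Then Algorithm 1 has a nonconstant periodic run on some problem \eqref{P} that satisfies Assumption \ref{as}, has a polyhedral $f$, and has $\sigma\lambda_{\max}(\cQ)=s$.
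\end{thm}

We prescribe the run first and fit $f$ to it afterwards. Roughly speaking, a motion on the time scale $T$ loses a fraction $O(T^{-2})$ of its energy per iteration, while a gap of length about $T$ can supply a fraction of order $sT$. Throughout this section, $C$ and $O(\cdot)$ stand for constants that depend only on $\rho$.

\subsection{Reduction to a Matrix Inequality}
Extend $\cR$ periodically to $\mathbb Z$. A \emph{gap} is an interval $[t_0,t)$ between consecutive elements of $\cR$. For a real sequence $\phi$, let $H\phi$ equal $\phi_{t_0}$ on each gap $[t_0,t)$, and put
$$(E\phi)_k=\phi_{k+1},\qquad D=E-I,\qquad\Delta=D/\rho .$$
On a matrix $K=(K_{kl})$, the operators $E_1,D_1$ act on the first index and $E_2,D_2$ on the second. Write $(\phi\otimes\phi')_{kl}=\phi_k\phi'_l$ and
$$d_{kl}(K)=K_{kk}+K_{ll}-K_{kl}-K_{lk}.$$
We call $K$ \emph{monotone} if it is symmetric and all $d_{kl}(K)\ge0$.

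Take $b=0$ and $c=0$, with $\cA$ a coordinate projection and $\cQ$ diagonal. Then \eqref{rec} holds with $\bar x=\bar z=0$, and it splits into scalar recursions. We use three kinds of scalar solutions $(\xi,a)$, which we call \emph{coordinates}:
\begin{itemize}
\item \emph{free} ($P=1$, $S=0$): $\xi=v+\Delta v$ and $a=-\Delta v$, for any sequence $v$;
\item \emph{constrained} ($P=0$, $S=0$): $\xi=-\Delta q$ and $a=q+\Delta q$, for any sequence $q$;
\item \emph{active} ($P=1$, $S=\eps$): any pair with $\Delta(\xi+a)+a+\eps H\xi=0$.
\end{itemize}
If a family of free and constrained coordinates has $\sum v\otimes v=Z+Y$ and $\sum q\otimes q=Z-Y$, then
\begin{equation}\label{gram}
\rho\sum a\otimes\xi=-\cN(Z,Y)-\big(\tfrac2\rho-1\big)D_1D_2Z,\qquad\cN(Z,Y):=(E_1E_2-I)Z+(E_1-E_2)Y.
\end{equation}

\begin{lem}\label{interp}
Let $0<\eps\le s$. Suppose that finitely many coordinates share a period with $\cR$, and that $M=\sum a\otimes\xi$ is monotone. Then they are components of a periodic run on a problem as in Theorem \ref{all}.
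\end{lem}
\begin{proof}
Append a zero coordinate with $P=0$ and $S=s$, and stack all coordinates into vectors $\xi^k,a^k$. Define $\sigma f(x)=\max_l\{\langle a^l,x\rangle-\frac12M_{ll}\}$ on a box whose interior contains $0$ and all $\xi^k$, and $f=\infty$ outside it. Since $M$ is monotone, the maximum at $\xi^k$ is attained by $l=k$. Hence $a^k\in\sigma\partial f(\xi^k)$. Assumption \ref{as} holds because the box is compact and $0$ is feasible.
\end{proof}

\subsection{Local Matrices}
Fix a large integer $T$. A sequence or matrix is \emph{local at $t$} if it vanishes unless its indices are within $O(T)$ of $t$. A local sequence is \emph{smooth} if $\|D^i\phi\|_\infty=O(T^{-i})$ for each fixed $i\ge0$. Fix a smooth $\chi\ge0$ supported in $[0,T]$ with $\sum_k\chi_k=T$. With entrywise $\ell_2$ norms, put
$$\|\phi\|_{(i)}=T^{i-1/2}\|D^i\phi\|_2,\qquad\|K\|=T^5\|D_1^3D_2^3K\|_2 ,$$
so that $\|\phi\otimes\phi'\|=\|\phi\|_{(3)}\|\phi'\|_{(3)}$. For local $\phi$, summation and the Cauchy--Schwarz inequality give
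\begin{equation}\label{poin}
\|\phi\|_{(i)}+T^i\|D^i\phi\|_\infty\le C\|\phi\|_{(i+1)}.
\end{equation}
For $\tau\ge1$ define
$$\Lambda_\tau(K)=\sum_kd_{k,k+\tau}(K),\qquad L_\tau=\min\{T,\tau^2/T\}.$$
The functional $\Lambda_\tau$ is invariant under transposition and under $E_1E_2$. So it vanishes on $\cN(Z,Y)$ for local symmetric $Z,Y$. Summation by parts gives
\begin{equation}\label{parts}
\begin{gathered}
\Lambda_\tau(\phi\otimes\phi')=\sum_k(2\phi_k-\phi_{k+\tau}-\phi_{k-\tau})\phi'_k,\\
|\Lambda_\tau(\phi\otimes\phi')|\le\min\{4\|\phi\|_1,\tau^2\|D^2\phi\|_1\}\,\|\phi'\|_\infty .
\end{gathered}
\end{equation}

The next lemma turns monotonicity on average into monotonicity at every pair of indices.

\begin{lem}\label{trans}
Let $R$ be local at $t$, with $\Lambda_\tau(R)\ge0$ for all $\tau\ge1$. Then $R=M+\cN(Z,Y)$, where $M,Z,Y$ are symmetric and local at $t$, $M$ is monotone, and $\|Z\|+\|Y\|\le CT\|R\|$.
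\end{lem}
\begin{proof}
Take $t=0$. Let $R^+$ and $R^-$ be the symmetric and antisymmetric parts of $R$, and put
$$\varsigma_\tau=\frac1T\sum_kR^+_{k+\tau,k},\qquad M_{kl}=\tfrac12\varsigma_{k-l}(\chi_k+\chi_l).$$
By hypothesis $\varsigma_\tau\le\varsigma_0$, so $d_{kl}(M)=(\varsigma_0-\varsigma_{k-l})(\chi_k+\chi_l)\ge0$. Up to sign and shift, $TD^6\varsigma$ is the sequence of diagonal sums of $D_1^3D_2^3R^+$. Hence $\|\varsigma\|_{(6)}\le C\|R\|$, and the product rule and \eqref{poin} give $\|M\|\le C\|R\|$.

The matrix $R^+-M$ sums to zero along each diagonal, and $R^-$ sums to zero along each antidiagonal. Partial sums along these lines give the unique finitely supported solutions of
$$(E_1E_2-I)Z=R^+-M,\qquad(E_1-E_2)Y=R^-.$$
They are local, and they are symmetric by uniqueness. Apply $D_1^3D_2^3$ to both equations. Partial summation over $O(T)$ terms increases an $\ell_2$ norm by a factor $O(T)$, which gives the bound.
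\end{proof}

Equip the sequences supported in $[j,j+T]$ with the norm $\|\cdot\|_{(3)}$, and let $\Psi_j=\sum\phi\otimes\phi$, summed over an orthonormal basis. Then $\|\Psi_j\|=\sqrt{T+1}$ and $E_1E_2\Psi_j=\Psi_{j-1}$. For any vector $\lambda$, the number $\lambda^\top\Psi_j\lambda$ is the maximum of $\langle\lambda,\phi\rangle^2$ over the unit ball of this space.

\begin{lem}\label{car}
\begin{itemize}
\item[(a)] $\Lambda_\tau(\Psi_j)\le CL_\tau$.
\item[(b)] Let $Z^0=T^{-1}\sum_j\omega_j\Psi_j$, where $0<\omega_i\le2\omega_j$ for $|i-j|\le3T$. Then $d_{kl}(D_1D_2Z^0)\le C_2T^{-2}d_{kl}(Z^0)$ for an absolute constant $C_2$.
\item[(c)] If $K$ is symmetric and local at $t$, then $\pm K\preceq C\|K\|\,T^{-1}\sum_{|j-t|\le CT}\Psi_j$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\tau=l-k>0$. By \eqref{poin}, elements of the unit ball satisfy $\|D^i\phi\|_\infty\le CT^{-i}$ for $i\le2$. So $d_{kl}(\Psi_j)\le CL_\tau/T$ and $d_{kl}(D_1D_2\Psi_j)\le CL_\tau/T^3$. Both vanish unless $j$ is within $T+1$ of $k$ or $l$. This proves (a), and shows that $d_{kl}(D_1D_2Z^0)\le C(\omega_k+\omega_l)L_\tau/T^3$.

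For a lower bound, test $\Psi_j$ with a fixed smooth unimodal bump rescaled to $[j,j+T]$. For a fixed fraction of the indices $j\in[k-T,k]$, the point $k$ lies in the middle of its falling side, and then $d_{kl}(\Psi_j)\ge L_\tau/(CT)$. The same holds for $l$ and the rising side. Thus $d_{kl}(Z^0)\ge(\omega_k+\omega_l)L_\tau/(CT)$, which proves (b).

For (c), write a local $\phi$ as $T^{-1}\sum_j\chi_{\cdot-j}\phi$. There are $O(T)$ nonzero terms, and $\|\chi_{\cdot-j}\phi\|_{(3)}\le C\|\phi\|_{(3)}$ by the product rule and \eqref{poin}. Therefore
$$\langle\lambda,\phi\rangle^2\le C\|\phi\|_{(3)}^2\,T^{-1}\sum_{|j-t|\le CT}\lambda^\top\Psi_j\lambda .$$
Diagonalizing $K$ in the inner product of $\|\cdot\|_{(3)}$ gives $|\lambda^\top K\lambda|\le\|K\|\max\langle\lambda,\phi\rangle^2$, where the maximum is over local $\phi$ with $\|\phi\|_{(3)}\le1$.
\end{proof}

\subsection{The Gain from One Gap}
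Call a gap of length at least $T$ \emph{good} if both it and the next gap of length at least $T$ are shorter than $4T$.

\begin{lem}\label{gain}
There is $c_1=c_1(\rho)>0$ such that the following holds when $T$ is large enough and $\delta:=\eps T^{3/2}$ is small enough, depending only on $\rho$. For each good gap $[t_0,t)$ there are an active coordinate $(\xi,a)$ with $\xi\ne0$, a smooth $v$, a monotone $M$ and symmetric $Z,Y$, all local at $t$, such that $\|Z\|+\|Y\|\le C$ and
$$\rho\,a\otimes\xi=-Dv\otimes(v+\Delta v)+c_1\eps\Psi_t+M+\cN(Z,Y).$$
\end{lem}
\begin{proof}
\emph{Step 1.} We construct a smooth $v$, supported in $(t_0-T,t+T/2)$, with
\begin{equation}\label{neg}
\Lambda_\tau(v\otimes Hv)\le-L_\tau/C\qquad\text{for all }\tau\ge1 .
\end{equation}
Let $v'$ be smooth and supported within $T/2$ of $t_0$, with $0\le v'\le1$ and $v'_{t_0}=1$. For small $\eta>0$, let $\varphi$ be the convolution of $x\mapsto\max\{0,\min\{-x,x+\frac12\}\}$ with an even nonnegative mollifier supported in $[-\eta^2,\eta^2]$. Put $v''_k=\varphi((k-t)/T)$ and $v=\eta v'-v''$.

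The sequence $Hv'$ takes values in $[0,1]$, equals $1$ on $[t_0,t)$, and vanishes from $t$ on. By \eqref{parts} with $\phi=Hv'$,
$$\Lambda_\tau(v''\otimes Hv')\ge\sum_{i=1}^\tau\Big[\varphi\Big(-\frac iT\Big)-\varphi\Big(\frac{i-1}T\Big)\Big].$$
On $[-\frac18,\infty)$ the function $\varphi$ is convex and nonincreasing, with $\varphi'(0)=-\frac12$. So the $i$-th term is at least $i/(2T)$ for $i\le T/8$. Later terms are nonnegative because $\varphi$ vanishes beyond $\eta^2$. The sum is thus at least $L_\tau/C$.

All updates in the support of $v''$ occur at or after $t$, so $0\le Hv''\le\eta^2$. Both $v'$ and $v''$ satisfy $\|\phi\|_1\le CT$ and $\|D^2\phi\|_1\le C/T$, uniformly in $\eta$. Hence \eqref{parts} gives
$$\Lambda_\tau(v\otimes Hv)=-\eta\Lambda_\tau(v''\otimes Hv')+\eta^2\Lambda_\tau(v'\otimes Hv')-\Lambda_\tau(v\otimes Hv'')\le(-\eta/C+C\eta^2)L_\tau .$$
Fixing $\eta$ to be a small absolute constant proves \eqref{neg}.

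\emph{Step 2.} Let $\psi=\chi_{\cdot-t_0}$ and, for a scalar $\mu$, put
$$a=-\Delta v-\mu\psi,\qquad\xi=v+\Delta v+\zeta .$$
This is an active coordinate exactly when
\begin{equation}\label{zeta}
\Delta\zeta=\mu(\psi+\Delta\psi)-\eps H\xi .
\end{equation}
Solve \eqref{zeta} forward, with $\zeta_k=0$ for $k<t_0-T$. Let $t'$ be the first update with $t'\ge t+T$. The gap that ends at $t'$ is either shorter than $T$ or is the next one of length at least $T$. Since $[t_0,t)$ is good, $t'<t+5T$.

As $\eps T$ is small, the discrete Gronwall inequality shows that, for $k\le t'$, we have $\zeta=\zeta'+\mu\zeta''$ with $\zeta',\zeta''$ independent of $\mu$ and
$$|\zeta'_k|\le C\eps T,\qquad|\zeta''_k|\le CT,\qquad\zeta''_{t'}=\rho T(1+O(\eps T)).$$
So some $\mu=O(\eps)$ gives $\zeta_{t'}=0$. Then $\xi_{t'}=0$, and $\zeta$ and $\xi$ vanish from $t'$ on. The coordinate is therefore local, $Ta$ is smooth, and
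$$\|\zeta\|_\infty\le C\eps T,\qquad\|D\zeta\|_\infty\le C\eps,\qquad\|\xi-v\|_\infty\le C(\delta+1/T).$$
In particular $\xi\ne0$. Since $\|DH\xi\|_1\le\|D\xi\|_1\le C$, equation \eqref{zeta} also gives $\|D^2\zeta\|_2\le\|D^2\zeta\|_1\le C\eps$. That is, $\|\zeta\|_{(2)}\le C\delta$.

\emph{Step 3.} Put
$$F=a\otimes\xi+\Delta v\otimes(v+\Delta v)=-\Delta v\otimes\zeta-\mu\psi\otimes\xi=a\otimes\zeta-\mu\psi\otimes(v+\Delta v).$$
By shift invariance, $-\Lambda_\tau(\Delta v\otimes\zeta)=\Lambda_\tau(Ev\otimes\Delta\zeta)$. Hence \eqref{zeta}, \eqref{parts} and \eqref{neg} give
\begin{align*}
\Lambda_\tau(F)&=-\eps\Lambda_\tau(Ev\otimes H\xi)+\mu\big[\Lambda_\tau(Ev\otimes(\psi+\Delta\psi))-\Lambda_\tau(\psi\otimes\xi)\big]\\
&=-\eps\Lambda_\tau(v\otimes Hv)+O(\delta+1/T)\,\eps L_\tau\ \ge\ \eps L_\tau/C .
\end{align*}

Before applying Lemma \ref{trans} we remove the roughest part of $F$. Write $\zeta=Dq+\mu'\psi$, where $\mu'=T^{-1}\sum_k\zeta_k=O(\delta)$. Then $q$ is local and $\|q\|_{(3)}=T\|Dq\|_{(2)}\le CT\delta$. The matrix $U=\frac12(a\otimes q+q\otimes a)$ has $\|U\|\le C\delta$, and
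$$\cN(U,-U)=a\otimes Dq+q\otimes Da+D_1D_2U .$$
Since $\|Da\|_{(3)}\le CT^{-2}$ and $\|Dq\|_{(3)}\le2\|q\|_{(3)}$, the last two terms have norm $O(\delta/T)$. So do $\mu'a\otimes\psi$, $\mu\psi\otimes(v+\Delta v)$ and $\eps\Psi_t$. Thus
$$R=\rho F-\rho\,\cN(U,-U)-c_1\eps\Psi_t$$
has $\|R\|\le C\delta/T$. By Lemma \ref{car}(a), $\Lambda_\tau(R)\ge0$ for all $\tau$ if $c_1$ is small. Applying Lemma \ref{trans} to $R$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{all}}
\emph{The time scale.} Let $n(T)$ be the number of gaps of length at least $T$ in one period, divided by the period. Then $\sum_{T\ge1}n(T)=1$ and $n(T)\le\min\{1/m,1/T\}$. Choose $T$ to maximize $B=n(T)T^{5/4}$. From $1\le\frac12+B\sum_{i>m/2}i^{-5/4}$ we get $B\ge m^{1/4}/C$, and then $B\le T^{1/4}$ gives $T\ge m/C$. Moreover $n(4T)\le n(T)/4$, so at least half of the gaps of length at least $T$ are good. The set $\cG$ of right endpoints of good gaps therefore has density
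$$\nu\ge m^{1/4}T^{-5/4}/C .$$
Replace the period $N$ by a multiple much larger than $T$, and read all indices modulo $N$. Local objects then occupy short arcs, and the lemmas remain valid with cyclic distances.

\emph{The weights.} Let $\gamma=4C_2/(\rho T^2)$, and let $\theta=\theta(\rho)>0$ be a small constant fixed below. Define
$$\omega_0=1,\qquad\omega_{j+1}=\omega_j\big(1-\gamma+\theta c_1\eps T\,{\bf 1}_{\cG}(j)\big).$$
These weights are periodic if $\theta c_1\eps T=(1-\gamma)\big((1-\gamma)^{-1/\nu}-1\big)$, and we choose $\eps$ in this way. For large $m$ the ratio $\gamma/\nu$ is small, so
\begin{equation}\label{epsb}
\theta\eps\le\frac C{\nu T^3}\le\frac C{m^2},\qquad\theta\eps T^{3/2}\le\frac C{\sqrt m}.
\end{equation}
Points of $\cG$ are at least $T$ apart. Hence, for any fixed $\theta$ and all large $m$, Lemma \ref{gain} applies, and the weights vary by a factor at most $2$ over each distance $O(T)$ used above. The matrix $Z^0=T^{-1}\sum_j\omega_j\Psi_j$ satisfies
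\begin{equation}\label{wt}
(E_1E_2-I)Z^0=T^{-1}\sum_j(\omega_{j+1}-\omega_j)\Psi_j=-\gamma Z^0+\theta c_1\eps\sum_{t\in\cG}\omega_t\Psi_t .
\end{equation}

\emph{The coordinates.} For $t\in\cG$, let $v^t,M^t,Z^t,Y^t$ be given by Lemma \ref{gain}, and include the corresponding active coordinate multiplied by $\sqrt{\theta\omega_t}$. Put
$$Z=Z^0+\theta\sum_{t\in\cG}\omega_tZ^t,\qquad Y=\theta\sum_{t\in\cG}\omega_tY^t,\qquad G=\theta\sum_{t\in\cG}\omega_t\,v^t\otimes v^t .$$
Each $j$ is within $O(T)$ of only $O(1)$ points of $\cG$. By Lemma \ref{car}(c), each of $Z-Z^0$, $Y$ and $G$ lies between $-C\theta Z^0$ and $C\theta Z^0$, with $C$ independent of $\theta$. Fix $\theta$ so that
$$Z+Y-G\succeq0,\qquad Z-Y\succeq0,\qquad Z\preceq2Z^0 .$$
Write $Z+Y-G=\sum v\otimes v$ and $Z-Y=\sum q\otimes q$, and include the corresponding free and constrained coordinates.

The first term in Lemma \ref{gain} is the contribution that a free coordinate $v^t$ would make, so these terms restore the subtracted $G$. By \eqref{gram} and \eqref{wt}, the sum over all coordinates is
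$$\rho\sum a\otimes\xi=\gamma Z^0-\big(\tfrac2\rho-1\big)D_1D_2Z+\theta\sum_{t\in\cG}\omega_tM^t .$$
This matrix is symmetric. It is monotone because, by Lemma \ref{car}(b),
$$\big(\tfrac2\rho-1\big)d_{kl}(D_1D_2Z)\le\tfrac4\rho\,d_{kl}(D_1D_2Z^0)\le\gamma\,d_{kl}(Z^0).$$
By \eqref{epsb}, $\eps\le C_1/m^2\le s$ for a suitable $C_1$. Lemma \ref{interp} now gives a periodic run. It is nonconstant, since each active $\xi$ is nonzero and vanishes outside a short arc.\qed

\section{Random Updates}\label{s5}
The construction above uses advance knowledge of where each gap ends. When updates are decided by independent coin tosses, the order $1/m$ of gradient descent is recovered.

\begin{thm}\label{rand}
Let each $k\ge1$ belong to $\cR$ independently with probability $p\in(0,1)$.
\begin{itemize}
\item[(a)] If Assumption \ref{as} holds and
$$s<\frac{2(1-\sqrt{1-p})}{\rho(1-p)+p/(2-\rho)},$$
then, from any initial point, Algorithm 1 converges almost surely and $(x^k,z^k)$ converges in mean square.
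\item[(b)] If $s>\frac{2p}{\rho(2-p)}$, then $\bE\|x^k\|^2$ is unbounded for some problem \eqref{P} satisfying Assumption \ref{as} and some initial point.
\end{itemize}
For fixed $\rho$, both bounds equal $(1+O(p))\,p/\rho$ as $p\to0$.
\end{thm}
\begin{proof}
(a) Fix $k\ge1$ and condition on $\cR\cap[0,k]$. This determines
$$d=P(a^{k+1}-a^k)+P^\perp(\xi^{k+1}-\xi^k),\qquad\tilde e=x^{k+1}-w^k,\qquad q=S\tilde e .$$
The pair $(r^{k+1},e^{k+1})$ equals $(r^k+d+Pq,0)$ with probability $p$, and $(r^k+d,\tilde e)$ otherwise. By \eqref{rec} and \eqref{mono},
$$\langle d,\rho r^k+d\rangle=-\langle\xi^{k+1}-\xi^k,a^{k+1}-a^k\rangle\le0,\qquad\rho P(r^k+d)=e^k-\tilde e+P^\perp d-(1-\rho)Pd .$$
Let $V_k=\rho\|r^k\|^2+\frac p{\sqrt{1-p}}\|e^k\|_S^2$. The conditional expectation of $V_{k+1}-V_k$ is then at most
\begin{multline*}
-(2-\rho)\|d\|^2+2p\langle d,P^\perp q-(1-\rho)Pq\rangle+\rho p\|Pq\|^2\\
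+2p\langle e^k-\tilde e,S\tilde e\rangle+p\sqrt{1-p}\,\|\tilde e\|_S^2-\frac p{\sqrt{1-p}}\|e^k\|_S^2 .
\end{multline*}
Maximize over $d$ and $e^k$. Using $\frac{p(1-\rho)^2}{2-\rho}+\rho=\frac p{2-\rho}+\rho(1-p)$ and $\|q\|^2\le s\|\tilde e\|_S^2$, we bound this expression by
$$-p\Big[2\big(1-\sqrt{1-p}\big)-s\Big(\rho(1-p)+\frac p{2-\rho}\Big)\Big]\|\tilde e\|_S^2 .$$
The bracket is positive and $\|e^{k+1}\|_S\le\|\tilde e\|_S$, so $\bE\sum_k\|e^k\|_S^2<\infty$. The hypothesis also implies $s<2(2-\rho)$, because $1-\sqrt{1-p}\le p$. Lemma \ref{fejer} gives almost sure convergence and shows that $\sup_k\|u^k\|^2$ is integrable. Convergence in mean square follows by dominated convergence.

(b) Take $\cX=\mathbb R^2$, $f=0$, $\cQ=(s/\sigma)I$, $\cA x=x_2$, $b=0$ and $c=0$, and start from $x^0=(1,0)$, $z^0=0$. A gap of length $T$ multiplies $x$ by $1-\rho sT$. The gaps are independent and geometric, and
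$$\bE(1-\rho sT)^2=1-\frac{2\rho s}p+\frac{\rho^2s^2(2-p)}{p^2}>1 .$$
Choose $\lambda\in(0,1)$ with $\bE[\lambda^T(1-\rho sT)^2]\ge1$. Summing over the update times alone shows that $\sum_k\lambda^k\bE\|x^k\|^2=\infty$. Hence $\bE\|x^k\|^2$ is unbounded.
\end{proof}

\section{Conclusions}\label{s6}
We have determined how much of the penalty range of the modified $3$-block ADMM survives when its quadratic block is updated once per $m$ iterations, for fixed $\rho$ and large $m$. Equal spacing has the threshold \eqref{sharp}, and on the composite model no periodic schedule improves it by more than a constant factor. Independent random updates enlarge it by a factor of order $m$. Our lower bounds do not cover aperiodic deterministic schedules or rules that adapt to the iterates. The best constant in Theorem \ref{all} and the exact threshold for almost sure convergence under random updates also remain open.

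\end{document}
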